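# Stochastic optimization in parallel: the ε-SCA misses the ground states of spin glasses and max-cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ε-SCA is the Markov chain in which each spin of an Ising model receives a Glauber update with probability ε, all at the same time. It has been asked how small ε must be for simulated annealing based on this chain to converge to the ground states. We prove that no fixed ε is small enough on the standard random benchmarks. For the Gaussian spin glass, Bernoulli spin glasses without ferromagnetic bias, and max-cut on dense Erdős–Rényi graphs, with high probability no cooling schedule converges to the ground states. Slow cooling converges instead to gapped configurations, whose energy misses the minimum by a fixed fraction. We also determine the order of the critical constant for logarithmic cooling on $N$ spins: it is $N^{5/4}/\sqrt{\log N}$ for centered couplings and $N$ for couplings of negative mean. For Bernoulli spin glasses, convergence to the ground states holds exactly when the bias is ferromagnetic.

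## 1 Introduction

Many hard combinatorial problems amount to minimizing an Ising Hamiltonian, and annealing hardware gains speed by updating many spins at once. This raises the question of whether the parallel chain still minimizes the same function.

Let $V=\{1,\dots,N\}$ and $\Omega=\{-1,+1\}^V$, and let $J$ be a symmetric matrix with zero diagonal. The Hamiltonian, the cavity fields and the *stabilities* are
$$H(\sigma)=-\frac12\sum_{x,y}J_{xy}\sigma_x\sigma_y,\qquad \tilde h_x(\sigma)=\sum_yJ_{xy}\sigma_y,\qquad s_x(\sigma)=\sigma_x\tilde h_x(\sigma).$$
For $\beta\ge0$ and $\varepsilon\in(0,1)$, the ε-SCA has the transition kernel
$$P_{\beta,\varepsilon}(\sigma,\tau)=\prod_{x:\tau_x\ne\sigma_x}\varepsilon p_x(\sigma)\prod_{y:\tau_y=\sigma_y}\big(1-\varepsilon p_y(\sigma)\big),\qquad p_x(\sigma)=\frac1{1+e^{\beta s_x(\sigma)}}.$$
It is not reversible in general. We write $\pi_{\beta,\varepsilon}$ for its stationary distribution. Given a schedule $(\beta_t)_{t\ge1}$ in $[0,\infty)$, the annealing chain moves from $X_t$ to $X_{t+1}$ according to $P_{\beta_t,\varepsilon}$.

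Fukushima-Kimura, Kamijima, Kawamura and Sakai [1] found that the ε-SCA outperforms both Glauber dynamics and the SCA with pinning parameters in simulations of spin glasses and max-cut. Those two algorithms have convergence theorems [2, 3], and the pinned SCA and the Digital Annealer now also have a finite-horizon theory [4]. The problem posed in [1] is to find a value of ε below which convergence of the ε-SCA is guaranteed.

The same updating scheme was considered earlier by Trouvé [5]. Ferrari, Frigessi and Schonmann [6] gave examples in which its limit is not the set of optima. They also proved that it works for generic one-dimensional nearest-neighbor models and for the two-dimensional ferromagnet. In game theory the chain is called logit response with independent revisions, and counterexamples are known there too [7]. These results leave open whether failure requires a specially built Hamiltonian, and whether the loss of energy matters on typical instances.

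We show that failure is typical, and that the loss is of the order of the ground-state energy itself. The reason is that about $\sqrt N$ spins can oscillate at zero temperature, and the oscillation can drive the rest of the system almost anywhere. The chain therefore selects configurations in which such an oscillation is expensive to start. These are *gapped* configurations, in which almost all stabilities are at least of order $\sqrt N$. Their existence was established by Minzer, Sah and Sawhney [8] and by Dandi, Gamarnik and Zdeborová [9], and they have been used to prove algorithmic hardness [10] and slow mixing [11]. Configurations of nearly minimal energy are never gapped, so the annealing avoids them.

## 2 Mathematical results

We consider the spin glass and max-cut problems simulated in [1]. In each, the couplings $(J_{xy})_{x<y}$ are i.i.d., and $p\in(0,1)$ is fixed.

1. *Gaussian spin glass.* $J_{xy}$ is standard normal.
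2. *Bernoulli spin glass.* $J_{xy}=+1$ with probability $p$, and $J_{xy}=-1$ otherwise.
3. *Max-cut.* $J_{xy}=-1$ with probability $p$, and $J_{xy}=0$ otherwise.

"With high probability" (w.h.p.) refers to the couplings as $N\to\infty$. Limits in $\beta$ and $t$ are taken for a fixed instance. When $\mathbb EJ_{xy}\le0$, we have $|\min H|=O(N^{3/2})$ w.h.p., and we put
$$R_N=\begin{cases}N^{5/4}/\sqrt{\log N}&\text{if }\mathbb EJ_{xy}=0,\\ N&\text{if }\mathbb EJ_{xy}<0.\end{cases}$$

**Theorem 2.1 (Simulated annealing).** *Consider the Gaussian spin glass, a Bernoulli spin glass with $p\le1/2$, or max-cut with any $p$. There are constants $c,C>0$, depending only on the model, such that w.h.p. the following hold for all $\varepsilon\in(0,1)$, where*
$$\mathcal N=\{\sigma:H(\sigma)\le\min H+cN^{3/2}\}.$$

*(a) The limit $\pi_{\infty,\varepsilon}=\lim_{\beta\to\infty}\pi_{\beta,\varepsilon}$ exists, and $\pi_{\infty,\varepsilon}(\mathcal N)=0$. Every configuration in its support has $s_x>c\sqrt N$ at all but $N^{0.99}$ sites. Moreover, $\pi_{\beta,\varepsilon}(\mathcal N)\to0$ remains true if $\varepsilon$ depends on $\beta$ and $\min\{\varepsilon,1-\varepsilon\}=e^{-o(\beta)}$.*

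*(b) There is no schedule, monotone or not, and no initial distribution for which $\mathbf P(X_t\in\mathcal N)\to1$.*

*(c) Let $\beta_t=(\log t)/\Gamma$. The convergence*
$$\lim_{t\to\infty}\sup_\nu\big\|\nu P_{\beta_j,\varepsilon}\cdots P_{\beta_t,\varepsilon}-\pi_{\infty,\varepsilon}\big\|_{\rm TV}=0\quad\text{for all }j\tag{2.1}$$
*holds if $\Gamma\ge CR_N$ and fails if $\Gamma\le cR_N$. In the first case, $\mathbf P(X_t\in\mathcal N)\to0$.*

The remaining models behave in the opposite way.

**Theorem 2.2 (Ferromagnetic bias).** *For a Bernoulli spin glass with $p>1/2$, w.h.p. the following holds for all $\varepsilon\in(0,1)$. The measure $\pi_{\infty,\varepsilon}$ is uniform on the ground states, and (2.1) holds for $\Gamma\ge\sum_{x,y}|J_{xy}|$.*

The proofs use the *cost* of a step,
$$\mathsf c(\sigma,\tau)=\sum_{x:\tau_x\ne\sigma_x}\max\{s_x(\sigma),0\}.$$
With $a_\varepsilon=\min\{\varepsilon/2,1-\varepsilon\}$, the definition of the kernel gives
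$$a_\varepsilon^Ne^{-\beta\mathsf c(\sigma,\tau)}\le P_{\beta,\varepsilon}(\sigma,\tau)\le e^{-\beta\mathsf c(\sigma,\tau)}.\tag{2.2}$$
The cost of a path is the sum of the costs of its steps. A step or path of cost zero is *free*. Thus any subset of the spins with $s_x\le0$, including the empty one, can be flipped for free. A configuration is *$\eta$-soft* if at least $N^{0.99}$ sites have $s_x\le\eta\sqrt N$. Distances in $\Omega$ are Hamming distances.

The main step is that a single cheap move gives access to the whole configuration space.

**Theorem 2.3 (Free transport).** *In the models of Theorem 2.1, for every $\rho\in(0,1)$ there is $C_\rho$ such that, for every fixed $\eta>0$, the following holds w.h.p. For every $\eta$-soft $\sigma$ and every $\tau^*\in\Omega$, there is a path from $\sigma$ to within distance $\rho N$ of $\tau^*$ whose first step costs at most $C_\rho\eta R_N$ and whose other steps are free. If $\mathbb EJ_{xy}<0$, the path can end at $\tau^*$.*

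These theorems are proved in Section 3. We first give two facts valid for every $J$. The first is a time-inhomogeneous form of the radius–coradius principle of Ellison [12].

**Proposition 2.4.** *Let $\emptyset\ne\mathcal K\subset\mathcal B\subsetneq\Omega$, $\mathcal S\subset\Omega\setminus\mathcal B$ and $R>0$. Assume that*

- *(A1) every configuration in $\mathcal B$ has a free path to $\mathcal K$;*
- *(A2) every path from $\mathcal K$ to $\Omega\setminus\mathcal B$ costs at least $R$;*
- *(A3) every configuration in $\mathcal S$ has a path to $\mathcal K$ whose first step costs at most $R/4$ and whose other steps are free.*

*Then the following hold.*

*(i) If $a_\varepsilon=e^{-o(\beta)}$, then $\pi_{\beta,\varepsilon}(\mathcal S)\le e^{-\beta R/4+o(\beta)}$.*

*(ii) If $\sum_te^{-\beta_tR/2}<\infty$, the chain started in $\mathcal K$ at time $j$ never leaves $\mathcal B$, with probability tending to one as $j\to\infty$.*

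*(iii) There is no schedule and no initial distribution for which $\mathbf P(X_t\in\mathcal S)\to1$.*

*Proof.* Put $L=2^N$ and $\delta=a_\varepsilon^{NL}$. By erasing free loops and then holding, we may give the paths in (A1) and (A3) length $L$. Let $c_0$ be the least positive cost of a step. Suppose that $\beta_u\ge(4/c_0)\log(4L^2/\delta)$ for all $u\ge j$.

An *exit* is an event
$$E_{t,n}=\{X_t\in\mathcal K,\ X_{t+1},\dots,X_{t+n-1}\in\mathcal B\setminus\mathcal K,\ X_{t+n}\notin\mathcal B\},\qquad t\ge j.$$
By (A1), $\mathbf P(E_{t,n})\le(1-\delta)^{\lfloor(n-1)/L\rfloor}\le e^{1-\delta n/L}$. Next, let $b=\min_{t\le u<t+n}\beta_u$. For these $u$, (2.2) gives
$$\mathbf E\big[e^{\frac34b\,\mathsf c(X_u,X_{u+1})}\mid X_u\big]\le1+Le^{-\beta_uc_0/4}\le e^{\delta/(4L)}.$$
By (A2) and Markov's inequality, $\mathbf P(E_{t,n})\le e^{-3bR/4+\delta n/(4L)}$. The geometric mean of the two bounds, with weights $1/3$ and $2/3$, yields
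$$\mathbf P(E_{t,n})\le2e^{-\delta n/(6L)}\sum_{u=t}^{t+n-1}e^{-\beta_uR/2}.$$
Since $\sum_nne^{-xn}\le x^{-2}$, the expected number of exits during $[j,T]$ is at most $72L^2\delta^{-2}\sum_{j\le u<T}e^{-\beta_uR/2}$. This proves (ii).

By (A3), the event $\{X_t\in\mathcal S,\ X_{t+L}\in\mathcal K\}$ has probability at least $\delta e^{-\beta_tR/4}\mathbf P(X_t\in\mathcal S)$. Two occurrences at times congruent modulo $L$ are separated by an exit. Hence
$$\delta\sum_{j\le t<T}e^{-\beta_tR/4}\,\mathbf P(X_t\in\mathcal S)\le L+72L^3\delta^{-2}\sum_{j\le t<T}e^{-\beta_tR/2}.\tag{2.3}$$
For the stationary chain, letting $T\to\infty$ gives $\pi_{\beta,\varepsilon}(\mathcal S)\le72L^3\delta^{-3}e^{-\beta R/4}$. This proves (i).

For (iii) there are three cases. If $\beta_t\not\to\infty$, then (2.2) bounds $\mathbf P(X_t\in\mathcal K)$ away from zero along a subsequence. If the series in (ii) converges, the chain eventually stays in $\mathcal B$ with positive probability, because all transition probabilities are positive. Otherwise the right side of (2.3) is $o(\sum_{t<T}e^{-\beta_tR/4})$, so $\liminf_t\mathbf P(X_t\in\mathcal S)=0$. ∎

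**Lemma 2.5.** *The limit $\pi_{\infty,\varepsilon}$ exists. If some configuration can be reached from every other at cost at most $\Gamma$, then (2.1) holds.*

*Proof.* Each $\pi_{\beta,\varepsilon}(\sigma)$ is a ratio of finite real exponential sums in $\beta$, and so is its derivative. A nonzero sum of this kind has finitely many zeros. Thus $\pi_{\beta,\varepsilon}(\sigma)$ is eventually monotone, the limit exists, and $\sum_t\|\pi_{\beta_{t+1},\varepsilon}-\pi_{\beta_t,\varepsilon}\|_{\rm TV}<\infty$.

Under this summability, (2.1) holds if time can be cut into blocks whose kernels have Dobrushin coefficients $d_i$ with $\sum_i(1-d_i)=\infty$ [13, Theorems 6.8.2 and 6.8.3]. With $L,\delta$ as above, (2.2) gives $1-d_i\ge\delta/((i+1)L)$ for the block $[iL,(i+1)L)$. ∎

## 3 Spin glasses and the max-cut problem

Multiplying $J$ by a positive constant only rescales $\beta$. We may therefore write $J_{xy}=W_{xy}-\mu$ for $x\ne y$, where $W_{xy}$ has mean zero and variance one, and $W_{xx}=0$. The entries of $W$ are Gaussian or two-valued. If $\mu=0$, they are Gaussian or uniform on $\{\pm1\}$. With $M(\sigma)=\sum_x\sigma_x$, and a superscript $W$ for quantities computed from $W$,
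$$H=H^W+\tfrac\mu2(M^2-N),\qquad s_x=s_x^W-\mu M\sigma_x+\mu.\tag{3.1}$$
Let $\Omega_0=\{\sigma:M(\sigma)\in\{0,1\}\}$. We write $\|\cdot\|$ for Euclidean and operator norms, $W_{AB}$ for a submatrix, and $W_{Sy}=(W_{xy})_{x\in S}$. Throughout, $N$ is large in terms of all fixed constants. Auxiliary notation is local to each subsection.

### 3.1 Uniform estimates

Call $y\notin S$ *typical for $S$* if $\|W_{Sy}\|^2\le2|S|$, at least a quarter of the entries of $W_{Sy}$ are $\ge1/2$, and at least a quarter are $\le-1/2$.

**Lemma 3.1.** *There is a constant $K\ge1$ such that w.h.p.*

- *(U1) $\|W_{AB}\|\le K\sqrt{n\log(eN/n)}$ whenever $|A|,|B|\le n\le N$, and all row sums of $W$ are at most $N^{0.6}$ in absolute value.*

*If $\mu=0$, then w.h.p. also*

- *(U2) $\sum_{x\in A,y\in B}W_{xy}^2\le2|A||B|$ whenever $|A|,|B|\ge N^{1/4}$;*
- *(U3) if $|S|\ge N^{1/4}$, all but $N^{1/4}$ sites outside $S$ are typical for $S$;*
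- *(U4) if $|S|\le N^{0.6}$ and $w\in\mathbb R^S$ is a unit vector, then $\sum_{y\notin S}|\langle w,W_{Sy}\rangle|\ge N/2$.*

*Proof.* A symmetric matrix of order at most $2n$ with independent centered sub-Gaussian entries has norm $O(\sqrt n+t)$ with probability at least $1-2e^{-t^2}$. Apply this on $A\cup B$ with $t^2=3n\log(eN/n)$, and sum over at most $(eN/n)^{2n}$ pairs. The row sums are bounded by Hoeffding's inequality.

By Bernstein's inequality, (U2) fails for given $A,B$ with probability at most $e^{-c|A||B|}$. For given $S$, the sites outside it are atypical independently, each with probability at most $e^{-c|S|}$. Union bounds give (U2) and (U3).

In (U4), each summand has second moment $1$ and fourth moment at most $3$, hence mean at least $3^{-1/2}$. The sum is therefore below $0.55N$ with probability at most $e^{-cN}$. Take a union bound over $S$ and a $1/N$-net of vectors $w$, which gives $e^{o(N)}$ choices. By (U1), passing to the net changes the sum by at most $K$. ∎

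Property (U1) has two consequences for a vector $u\in\{-1,0,1\}^V$ with $n\ge1$ nonzero entries:
$$\#\{x:|(Wu)_x|\ge t\sqrt N\}\le K^2N/t^2,\tag{3.2}$$
$$\#\{x:|(Wu)_x|>K\sqrt{2n\log(eN/n)}\}<n/2.\tag{3.3}$$
Indeed, $\|Wu\|\le KN$, and $\lceil n/2\rceil$ sites as in (3.3) would violate (U1). If $\mu\ge0$, then (3.1) and (3.2) show that at least $N/4$ of the majority spins satisfy
$$s_x\le2K\sqrt N-\mu|M|+\mu.\tag{3.4}$$
In particular, every configuration is then $3K$-soft.

### 3.2 Free transport

*Proof of Theorem 2.3 for $\mu>0$.* Let $B$ be a deterministic bound on $|J_{xy}|$, and put $\vartheta=|\mu|/(8B)$ and $\ell=2K/(|\mu|\sqrt\vartheta)$. If $|M(\sigma)|<\ell\sqrt N$, flip $\lceil\ell\sqrt N\rceil$ equal spins of stability at most $\eta\sqrt N$. This costs at most $2\ell\eta N$. Now $|M|\ge\ell\sqrt N$, and by symmetry we assume $M>0$.

By (3.2), all but $\vartheta N$ fields are negative, so a free step leads to within distance $\vartheta N$ of $-\mathbf 1$. There all fields are at least $\mu N/4$, so another free step leads to $\mathbf 1$. At $\mathbf 1$ all stabilities are negative, and the step to $\tau^*$ is free. ∎

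For the rest of this subsection $\mu=0$, so $J=W$. The magnetization no longer produces an oscillation, and we must find one inside the disorder. Set
$$k=\lceil k_0\sqrt N\rceil,\quad a=\tfrac1{100},\quad\theta=\tfrac a4\sqrt{k\log N},\quad\alpha=\big(\tfrac a{32K}\big)^2,\quad\Lambda=k(\log N)^{1/4},$$
where the constant $k_0=k_0(\rho)$ is chosen below. Let $j=\lceil N^{0.1}\rceil$ and $\|w\|_*=\|w\|+\sqrt{(\log N)/k}\,\|w\|_1$.

**Lemma 3.2.** *W.h.p. the following holds for every $\sigma\in\Omega$ and every $Y\subset V$ with $|Y|\ge N^{0.98}$. Among any $j$ disjoint subsets of $V\setminus Y$ of size at most $2k$, there is one, $S$, such that*
$$\#\{y\in Y:\sigma_y\langle w,J_{Sy}\rangle\ge a\|w\|_*\}\ge N^{0.8}\quad\text{for all }w\in\mathbb R^S.\tag{3.5}$$

*Proof.* Fix $S,w,y,\sigma_y$. Split $S$ into $\ell=\lfloor(\log N)/200\rfloor$ blocks of size at most $3k/\ell$. By symmetry and the Paley–Zygmund inequality, a block $B$ contributes at least $\|w_B\|/2$ with probability at least $3/32$. Also
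$$\sum_B\|w_B\|\ge\max\{\|w\|,\sqrt{\ell/(3k)}\,\|w\|_1\}\ge\|w\|_*/26.$$
Thus $\sigma_y\langle w,J_{Sy}\rangle\ge\|w\|_*/52$ with probability at least $(3/32)^\ell\ge N^{-0.02}$. The probability that this happens for fewer than $N^{0.8}$ sites of $Y$ is at most $\exp(-N^{0.96}/8)$.

For $j$ disjoint sets, each with its own vector, these events are independent. They all occur with probability at most $\exp(-N^{1.06}/8)$. There are $e^{O(N)}$ choices of $\sigma$, $Y$, the sets, and vectors in Euclidean $1/N$-nets of $\{\|w\|_*=1\}$. By (U1), passing to the net changes each inner product by at most $K/\sqrt N$. ∎

An *engine* is a nonempty set $S$ with $|S|\le2k$ and $\sum_{y\in S}J_{xy}\le-\theta$ for every $x\in S$. Since $\theta\le\|J_{SS}\|$, (U1) forces $|S|\ge32\alpha k$.

**Lemma 3.3.** *W.h.p. every set of at least $N/4$ sites contains an engine.*

*Proof.* Call a $k$-set $D$ neutral if $\sum_{x,y\in D}J_{xy}\le k^{3/2}$. Any set of $n\ge N^{0.8}$ sites contains a neutral set, because the average of this sum over its $k$-subsets is at most $(k/n)^2Kn\sqrt N=o(k^{3/2})$.

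Split the given set into halves, and choose $j$ disjoint neutral sets in the first. Apply Lemma 3.2 with $\sigma=\mathbf 1$, with $Y$ the second half, and with $w=-\mathbf 1$. We obtain a neutral set $D_1$ and $N^{0.8}$ sites $y\in Y$ with $\sum_{x\in D_1}J_{xy}\le-4\theta$. Choose a neutral set $D_2$ among these sites. The function
$$f(S)=-\tfrac12\sum_{x,y\in S}J_{xy}-\theta|S|$$
satisfies $f(D_1\cup D_2)\ge2\theta k-k^{3/2}>0$. A maximizer $S$ among the subsets of $D_1\cup D_2$ is nonempty. The inequalities $f(S)\ge f(S\setminus\{x\})$ say that it is an engine. ∎

For an engine $S$, let $r(\tau)=\sum_{y\notin S}\tau_yJ_{Sy}$ be the field exerted on it from outside. Call $y\notin S$ *blocked* in $\tau$ if it is atypical for $S$ or if $|\sum_{z\notin S}J_{yz}\tau_z|>\alpha k/3$. Call $\tau$ *aligned* if all but at most $\alpha k$ spins of $S$ are equal.

**Lemma 3.4.** *Assume (U1). Suppose that $\tau$ is aligned, $\|r(\tau)\|\le\Lambda$, and $y\notin S$ is not blocked. Then a free path leads from $\tau$ to an aligned configuration which, outside $S$, differs from $\tau$ exactly at $y$.*

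*Proof.* Let $\omega$ be the majority sign in $S$, let $B$ be the minority set, and let $b=|B|\le\alpha k$. For $x\in S$,
$$\omega\tilde h_x\le-\theta+2\Big|\sum_{z\in B}J_{xz}\Big|+|r_x|.$$
By (3.3) and the choice of $\alpha$, the sum over $B$ exceeds $\theta/4$ in absolute value for at most $b/2$ sites. Also $|r_x|>\theta/2$ for at most $b_0:=4\Lambda^2/\theta^2=o(k)$ sites. Hence $Z=\{x\in S:\omega\tilde h_x>0\}$ has size at most $b/2+b_0$.

Flipping all majority spins of $S\setminus Z$ is free. It reverses the majority sign, leaves at most $b/2+b_0$ minority spins, and does not change $r$. Repeat this step until $b\le3b_0$. With one more step if necessary, arrange that $\omega\tau_y\sum_{x\in S}J_{xy}\ge0$.

Since $y$ is typical, there is $T\subset S$ of size $\lfloor\alpha k/2\rfloor$ on which $\omega\tau_yJ_{xy}\le-1/2$. Now flip only the majority spins of $S\setminus(Z\cup T)$. The spins of $S$ still equal to $\omega$ form a set $T'$ with $|T'\triangle T|\le6b_0$, so the new configuration is aligned. By the Cauchy–Schwarz inequality, the contribution of $S$ to $s_y$ is
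$$-\omega\tau_y\sum_{x\in S}J_{xy}+2\omega\tau_y\sum_{x\in T'}J_{xy}\le-|T|+2\sqrt{24b_0k}\le-\alpha k/3.$$
As $y$ is not blocked, $s_y\le0$, and we flip $y$ for free. ∎

It remains to make $r$ small, and to keep it small while approaching the target.

*Proof of Theorem 2.3 for $\mu=0$.*

**Starting an engine.** Let $Y$ consist of $\lceil N^{0.99}\rceil$ sites with $s_y(\sigma)\le\eta\sqrt N$. By (3.2), at least $N/3$ sites outside $Y$ satisfy
$$|\tilde h_x(\sigma)|\le2K\sqrt N\quad\text{and}\quad|\tilde h_x(\tau^*)|\le2K\sqrt N.$$
Repeated use of Lemma 3.3 gives $j$ disjoint engines among them. One of these, $S$, satisfies (3.5). For any configuration, the field generated inside $S$ has norm $O(k\sqrt{\log N})$ by (U1). Therefore $\|r(\tau^*)\|=o(N)$, and
$$\langle w,r(\sigma)\rangle\le2K\sqrt N\|w\|_1+O(k\sqrt{\log N})\|w\|\le2am\|w\|_*,$$
where $m=\lceil(K/a)\sqrt{kN/\log N}\rceil\le N^{0.8}$. By (3.5), the support function of the compact convex set
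$$\Big\{2\sum_{y\in Y}t_y\sigma_yJ_{Sy}:\ t\in[0,1]^Y,\ \sum_yt_y\le m\Big\}$$
is at least $2am\|w\|_*$. So this set contains $r(\sigma)$.

Choose an extreme point of the polytope of those $t$ that represent $r(\sigma)$. Its set $F$ of fractional coordinates has size at most $|S|+1$. Round these coordinates independently to $0$ or $1$, preserving their means. By (U2), the expected squared error is at most $\sum_{y\in F}\|J_{Sy}\|^2\le2(2k+1)^2$. Hence there is $A\subset Y$ with
$$|A|\le m+2k+1,\qquad\Big\|r(\sigma)-2\sum_{y\in A}\sigma_yJ_{Sy}\Big\|\le3k.$$
In one step, flip $A$ and the negative spins of $S$. The cost is at most $\eta\sqrt N|A|+4Kk\sqrt N\le C_\rho\eta R_N$. The result is aligned and has $\|r\|\le3k\le\Lambda$.

**Steering.** Let $\tau$ be aligned, with $r=r(\tau)$ of norm at most $\Lambda$. Write $r=\|r\|w$ with $\|w\|=1$, and put $z_y=\tau_y\langle w,J_{Sy}\rangle$ for $y\notin S$. By (U3) and (3.2), the blocked set $U$ has size at most $N^{1/4}+9K^2N/(\alpha k_0)^2$. We choose $k_0$ so large that $K\sqrt{N|U|}\le\rho N/800$. Then $|U|\le\rho N/4$, and (U1) gives $\sum_{y\in U}|z_y|\le\rho N/800$.

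Let $D=\{y\notin S:\tau_y\ne\tau_y^*\}$, and suppose that $|D|>\rho N/2$. Two kinds of moves are available.

- Since $\sum_{y\notin S}z_y=\|r\|\ge0$, (U4) gives $\sum_{y\notin S}\max\{z_y,0\}\ge N/4$. So some unblocked $y$ has $z_y\ge1/5$.
- Since $\sum_{y\in D}z_y=\frac12\langle w,r-r(\tau^*)\rangle\ge-o(N)$, the sum over $D\setminus U$ is at least $-\rho N/400$. So some unblocked $y\in D$ has $z_y\ge-1/100$.

Using Lemma 3.4, flip a site of the first kind if $\|r\|>\Lambda-1$, and one of the second kind otherwise. The new field $r'$ satisfies
$$\|r'\|^2\le\|r\|^2-4\|r\|z_y+16k.$$
Let $\Psi=\max\{\|r\|,\Lambda/2\}$, and recall that $k=o(\Lambda)$. A move of the first kind lowers $\Psi$ by at least $3/10$ and raises $|D|$ by at most one. A move of the second kind raises $\Psi$ by at most $1/10$ and lowers $|D|$ by one. Thus $\|r\|\le\Lambda$ is preserved, and $\Psi+|D|/5$ drops by at least $1/10$ at each move. The procedure must stop with $|D|\le\rho N/2$, within distance $\rho N$ of $\tau^*$. ∎

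### 3.3 Existence of gapped configurations

We need a gapped configuration with $o(\sqrt N)$ exceptional sites. The result of [9] allows $o(N)$ exceptions. That of [8] has none, but it concerns $p=1/2$ and uses a computer-checked hypothesis. We prove a version with a small gap that can be checked by hand. The second-moment setup and the use of log-concavity follow [8].

**Proposition 3.5.** *Let $\kappa=0.005$. W.h.p. there is $\gamma\in\Omega_0$ such that $s^W_x(\gamma)\ge\kappa\sqrt N$ outside a set $X$ of at most $N^{1/4}$ sites.*

*Proof.* Temporarily give $W$ independent $N(0,2)$ diagonal entries. Let $\Phi$ be the standard normal distribution function, and set
$$\Phi_0=\Phi(\tfrac12)=0.69146\ldots,\qquad m=\Phi'(\tfrac12)/\Phi_0=0.50916\ldots.$$
Let $\xi=1/\log N$, $\lambda=1/(1+\xi^2)$ and $\kappa'=(\lambda m-\frac12)/\sqrt\lambda$, so that $\kappa'>0.009$. Define
$$w(s)=\Phi\Big(\frac{s/\sqrt N-\kappa'}\xi\Big),\qquad f_\sigma=\prod_x\Big(w(s_x^W(\sigma))+\frac1N\Big),\qquad Z=\sum_{\sigma\in\Omega_0}f_\sigma.$$
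Let $\bar f_\sigma$ be the same product with $4/N$ in place of $1/N$. For $1\le i\le6$,
$$|w^{(i)}|\le C\big(\log^2N/\sqrt N\big)^i(w+1/N).\tag{3.6}$$
Indeed, $|\Phi^{(i)}(u)|\le C(1+|u|)^i\Phi(u)$, and $|\Phi^{(i)}(u)|\le1/N$ when $|u|>\log N$.

**Step 1: Gaussian moments.** Let $W$ be Gaussian. The stabilities have covariance $NI+\mathbf 1\mathbf 1^{\mathsf T}$, so they are independent given a common Gaussian term. With $\zeta\sim N(0,\lambda/N)$, this gives
$$\mathbb Ef_\sigma=\mathbb E\big[\big(\Phi(\tfrac12+\zeta-\lambda m)+1/N\big)^N\big].$$
We have $mv-v^2/2\le\log(\Phi(\frac12+v)/\Phi_0)\le mv$. For an upper bound, monotonicity lets us restrict to $\zeta\ge0$ at the price of a factor $2$. There the additive term $O(1/N)$ costs only a constant factor. Gaussian integration now shows that $\mathbb Ef_\sigma$ and $\mathbb E\bar f_\sigma$ are both of order $e^{N\psi}$, where
$$\psi=\log\Phi_0-\lambda m^2/2>-\log2.$$

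Let $\tau\ne\pm\sigma$ agree with $\sigma$ on $A$ and disagree on $B$, with $|A|=N(1+q)/2$. Change signs so that $\sigma=\mathbf 1$. The two stabilities at $x$ are $u_x\pm v_x$, where $u_x$ is the row sum inside the part containing $x$ and $v_x$ is the row sum across. Thus
$$f_\sigma f_\tau\le\prod_x\big(w(u_x+v_x)w(u_x-v_x)+3/N\big).$$
Let $T$ be the sum of the entries of $W_{AB}$. The variables $u_A$, $u_B$, $v_A-T/|A|$, $v_B-T/|B|$ and $T$ are independent. Given $T$, the expectation of the product therefore factors as $g_A(T)g_B(T)$.

For fixed $u$, the product over $A$ is a sum of even log-concave functions of $v_A$. Anderson's inequality gives $g_A(T)\le g_A(0)$. By (3.6), $g_A(T)\ge g_A(0)/2$ for $|T|\le1$, an event of probability at least $c/N$. Hence
$$\mathbb Ef_\sigma f_\tau\le CN\,\mathbb Eg_A(T)\,\mathbb Eg_B(T).$$

Let $\Phi_2(z;q)$ be the probability that two standard normal variables with correlation $q$ are both at most $z$. As for the first moment,
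$$\mathbb Eg_A(T)=\mathbb E\big[\big(\Phi_2(\tfrac12+\zeta-\lambda m;\lambda q)+3/N\big)^{|A|}\big],$$
and the same formula holds for $B$ with $-q$. Put
$$\varrho(q)=\frac{\Phi_2(\frac12;q)}{\Phi_0^2},\qquad n(q)=\frac{1+q}{\Phi_0}\,\Phi\Big(\frac12\sqrt{\frac{1-q}{1+q}}\Big),\qquad d_q=\frac{1+q}{1+\lambda q}\,\frac{n(\lambda q)}{\varrho(\lambda q)}.$$
The function $|A|\log\Phi_2(z;\lambda q)$ is concave in $z$ by Prékopa's theorem, and its slope at $z=\frac12$ is $Nmd_q$. Bound it by this tangent, treat the term $3/N$ as before, and integrate over $\zeta$. We obtain $\mathbb Ef_\sigma f_\tau\le CNe^{N(2\psi+G(q))}$, where
$$G(q)=\sum_\pm\Big[\frac{1\pm q}2\log\varrho(\pm\lambda q)+\frac{m^2}2(d_{\pm q}-1)^2\Big].$$

**Step 2: bounding $G$.** By symmetry let $q\ge0$. The Hermite expansion gives $\varrho(q)=1+\sum_{i\ge1}c_iq^i$ with $c_i\ge0$, $c_1=m^2$, $c_2=m^2/8$ and $\sum_ic_i=1/\Phi_0-1$. In particular, $c_1+c_2<0.292$ and $\sum_{i\ge3}c_i<0.155$. Using $\log\varrho\le\varrho-1$, the two logarithmic terms add up to at most $0.292q^2+0.155q^4$.

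Concavity of $\Phi$ on $[0,\infty)$ gives $n(\pm q)\le1\pm(1-m/2)q$. The chord of $\Phi$ over $[0,\frac12]$ and the inequality $\sqrt{(1-q)/(1+q)}\ge1-q$ give $n(q)\ge1+(1/\Phi_0-1)q\ge\varrho(q)$. We also have $n(-q)\ge1-q$, $\varrho(q)\ge1+m^2q$, and $1-0.447q\le\varrho(-q)\le1$, the last by Slepian's inequality. Consequently
$$1\le\frac{n(q)}{\varrho(q)}\le1+\frac q2,\qquad1-q\le\frac{n(-q)}{\varrho(-q)}\le1.$$
Since $n(u)/((1+u)\varrho(u))\le3$ on $(-1,1)$, the number $d_{\pm q}$ differs from $n(\pm\lambda q)/\varrho(\pm\lambda q)$ by at most $3(1-\lambda)q$. The two squares in $G$ therefore contribute at most $(\frac58m^2+o(1))q^2\le0.163q^2$. Altogether,
$$G(q)\le0.455q^2+0.155q^4\le\frac{q^2}2+\frac{q^4}{12}+\frac{q^6}{30}\le I(q):=\sum_\pm\frac{1\pm q}2\log(1\pm q).$$
The middle inequality holds because $0.045-0.072x+x^2/30$ has no real root. Since $\binom N{|A|}\le2^Ne^{-NI(q)}$ and $|\Omega_0|\ge2^N/(N+1)$, and the pairs $\tau=\pm\sigma$ contribute at most $2e\,\mathbb EZ$, we conclude that $\mathbb EZ^2\le CN^4(\mathbb EZ)^2$.

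**Step 3: two-valued entries.** Put $\Lambda=\log^2N$. For $\sigma,\tau\in\Omega_0$, let $f$ be $f_\sigma f_\tau$, $f_\sigma$ or $\bar f_\sigma$, taking $\tau=\sigma$ in the last two cases. We claim that $\mathbb Ef$ is within a factor $e^{O(\Lambda^6)}$ of its Gaussian value.

Regard $f$ as a function of $g_{xy}=\sigma_x\sigma_yW_{xy}$. It is invariant under permutations preserving $A$ and $B$. Each variable enters at most four factors, so the derivatives of order $i\le6$ are $O((\Lambda/\sqrt N)^i)f$. In particular, changing a variable by $v$ multiplies $f$ by $e^{O(\Lambda|v|/\sqrt N)}$.

Under $\mathbb E_t$, let each off-diagonal variable independently have its true law with probability $t$, and be standard normal otherwise. Taylor's formula gives
$$\frac d{dt}\mathbb E_tf=\frac{\mathbb EW_{12}^3}6\sum_{x<y}\sigma_x\sigma_y\,\mathbb E_t\partial_{xy}^3f+O(\Lambda^4)\,\mathbb E_tf.$$
Pairs have three types: inside $A$, inside $B$, and across. Two pairs of the same type are related by a permutation that preserves $A,B$ and moves at most four sites. This permutation changes the laws of at most $4N$ variables and preserves their first two moments.

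Replace those laws one at a time. Each replacement changes the expectation of $f$ by a relative amount $O(\Lambda^3N^{-3/2})$, and that of a third derivative by $O(\Lambda^6N^{-3})\mathbb E_tf$. So $\mathbb E_t\partial_{xy}^3f$ is constant on each type up to $O(\Lambda^6N^{-2})\mathbb E_tf$.

Because $\sigma,\tau\in\Omega_0$, the sums of $\sigma$ over $A$ and over $B$ lie in $\{0,1\}$. Thus $\sum\sigma_x\sigma_y=O(N)$ over each type. It follows that $\frac d{dt}\log\mathbb E_tf=O(\Lambda^6)$, which proves the claim.

**Step 4: high probability.** In every model, the Paley–Zygmund inequality now gives $\mathbb P(Z\ge\mathbb EZ/2)\ge e^{-O(\Lambda^6)}$. If $s_x^W<0.008\sqrt N$, then $w\le1/N$, and the factor at $x$ in $f_\sigma$ is at most half of that in $\bar f_\sigma$. The configurations with at least $N^{1/4}/2$ such sites therefore contribute at most $e^{-cN^{1/4}}\mathbb EZ$ to $\mathbb EZ$. The diagonal entries are all at most $N^{1/4}$ in absolute value, except with probability $e^{-c\sqrt N}$.

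Remove the diagonal. By Markov's inequality, the event $\mathcal E$ that some $\gamma\in\Omega_0$ has at most $N^{1/4}/2$ stabilities below $0.007\sqrt N$ has probability at least $e^{-O(\Lambda^6)}$. It suffices to show that w.h.p. there is $W'\in\mathcal E$, with a witness $\gamma$, such that
$$\|(W-W')\gamma\|^2\le N\Lambda^7.\tag{3.7}$$
Indeed, only $O(\Lambda^7)$ stabilities then change by more than $0.002\sqrt N$.

In the Gaussian case, concentration of measure puts $W$ within Frobenius distance $O(\Lambda^3)$ of $\mathcal E$ w.h.p., which gives (3.7).

In the two-valued case we use Marton's coupling [14]. Sample $W'$ conditioned on $\mathcal E$, choose a witness, and order the pairs $e$. Let $p$ be the unconditioned probability of one of the two values, and let $p_e$ be its probability for $W'_e$ given the earlier entries. The chain rule for relative entropy and Pinsker's inequality give
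$$2\,\mathbb E\sum_e(p_e-p)^2\le-\log\mathbb P(\mathcal E).$$
Given $W'$, independently switch each entry that holds the overrepresented value, with the probability $\alpha_e\le|p_e-p|/\min\{p,1-p\}$ that corrects $p_e$ to $p$. Put $\alpha_e=0$ for the other entries. The resulting matrix $W$ has the unconditioned law. Separating the conditional mean and variance given $W'$, we get
$$\mathbb E\|(W-W')\gamma\|^2\le CN\,\mathbb E\sum_e\alpha_e^2+C\,\mathbb E\sum_e\alpha_e=O(N\Lambda^6).$$
Markov's inequality gives (3.7). ∎

### 3.4 The cost of leaving a gapped configuration

Let $\mu\ge0$ and take $\gamma,X$ from Proposition 3.5. By (3.1), $s_x(\gamma)\ge\kappa\sqrt N$ outside $X$. Let $\mathcal K$ be the ball of radius $3N^{1/4}$ around $\gamma$.

**Proposition 3.6.** *There is $c_1>0$ such that w.h.p. some ball $\mathcal B$ around $\gamma$, of radius at most $N^{3/4}$, satisfies (A1) and (A2) with $R=c_1R_N$. It contains no $\eta$-soft configuration with $\eta<\kappa/2$. If $\mu=0$, there is also a constant $\rho>0$ such that every configuration within distance $\rho N$ of $\gamma$ has a free path to $\mathcal K$.*

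*Proof.* Suppose first that $\mu>0$, and let $B$ bound $|J_{xy}|$. Take the radius $n=\kappa\sqrt N/(4B)$. Throughout this ball, $\gamma_x\tilde h_x\ge\kappa\sqrt N/2$ for $x\notin X$. This gives (A1) and the absence of soft configurations. To leave the ball from $\mathcal K$, at least $n-4N^{1/4}$ spins must be flipped at cost at least $\kappa\sqrt N/2$ each. This gives (A2).

Now let $\mu=0$, take the radius $N^{3/4}$, and choose $\rho$ with $K\sqrt{2\rho\log(e/\rho)}\le\kappa/4$. At distance $n\le\rho N$ from $\gamma$, (3.3) shows that $\gamma_x\tilde h_x\ge\kappa\sqrt N/2$ at all but $n/2+N^{1/4}$ sites. A free step therefore leads to distance at most $n/2+N^{1/4}$. Iterating, we obtain everything except (A2).

Put $b=\lfloor\kappa\sqrt N/24\rfloor$ and $m=\lfloor\kappa\sqrt{Nb/(512\log N)}\rfloor$. Suppose that a path $(\tau_t)$ from $\mathcal K$ leaves $\mathcal B$ at cost less than $m\kappa\sqrt N/2$. Let $D_t$ be the set where $\tau_t$ differs from $\gamma$. Say that $x$ *departs* at time $t$ if $x\in D_{t+1}\setminus D_t$. The departure is *cheap* if $s_x(\tau_t)<\kappa\sqrt N/2$. Fewer than $m$ departures are not cheap.

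Since $m=o(N^{3/4})$, at least $b$ sites outside $X\cup D_0$ depart cheaply. Let $B_1$ consist of the first $b$ of them, breaking ties arbitrarily, and let $t(x)$ be the first cheap departure time of $x$. For $x\in B_1$,
$$\sum_{y\in D_{t(x)}}\gamma_xJ_{xy}\gamma_y>\kappa\sqrt N/4.$$
Put $B_2=B_1\cup X\cup D_0$ and $A_t=D_t\setminus B_2$. By (U2), $\sum_{x\in B_1,y\in B_2}|J_{xy}|\le3b^2\le b\kappa\sqrt N/8$. Hence
$$\sum_{x\in B_1}\sum_{y\in A_{t(x)}}\gamma_xJ_{xy}\gamma_y>b\kappa\sqrt N/8.\tag{3.8}$$

Before time $\max_{x\in B_1}t(x)$, no departure outside $B_2$ is cheap. Up to that time, the sets $A_t$ thus arise from $A_0=\emptyset$ by fewer than $m$ insertions and fewer than $m$ deletions. The sum in (3.8) is determined by this list of changes, the $b$ sites of $B_1$ with their positions in the list, and the signs of $\gamma$ at the sites involved. The number of such descriptions is at most
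$$(2N+1)^{2m}\big(2N(2m+1)\big)^b\le N^{3m}.$$
Each describes a signed sum of at most $bm$ distinct couplings. It satisfies (3.8) with probability at most $\exp(-\kappa^2Nb/(128m))\le N^{-4m}$. So w.h.p. no such path exists. Since $m\sqrt N$ is of order $R_N$, (A2) follows. ∎

### 3.5 Configurations of nearly minimal energy are soft

**Proposition 3.7.** *Let $\mu\ge0$. For every $\eta>0$ there is $\delta>0$ such that w.h.p. every $\sigma$ with $H(\sigma)\le\min H+\delta N^{3/2}$ has at least $\delta N$ sites with $s_x(\sigma)\le\eta\sqrt N$.*

The proof lowers the stabilities on a small set while keeping $\sigma$ identifiable. There are too many ways to do this for the original event to be likely. The isolation of gapped configurations by means of (U1) is an idea from [10, 11].

*Proof.* We may assume $\eta\le1$. Fix $\nu\in\mathbb R$, and put $F=-H^W/\sqrt N$ and $\bar s_x=s_x^W/\sqrt N-\nu\sigma_x$.

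**Step 1: Gaussian entries.** Let $\mathcal G_\sigma$ be the event that (U1) holds, $F(\sigma)\ge\max F-\delta N$, and at most $\delta N$ sites have $\bar s_x(\sigma)\le\eta$. Call these sites exceptional. We show that $\sum_\sigma\mathbb P(\mathcal G_\sigma)\to0$ for small $\delta$.

Let $K'=2K+|\nu|$, choose $\rho$ with $K\sqrt{\rho\log(e/\rho)}\le\eta/8$, and put $\vartheta=(4K'+8)/\rho$. Let $n=\lfloor\alpha N\rfloor$, where $\alpha$ is small and $\delta\le\alpha/2$. Constants $C$ below do not depend on $\alpha$ or $\delta$.

Cover $[\eta,K']$ by $\ell$ intervals of length $\eta/8$ inside $[\eta,K'+1]$. On $\mathcal G_\sigma$, (3.2) shows that one of them contains at least $N/(2\ell)$ of the values $\bar s_x$. For such an interval $I$ and an $n$-set $A$, let $\mathcal G_{\sigma,I,A}$ be the part of $\mathcal G_\sigma$ on which $\bar s_x\in I$ for all $x\in A$. Then
$$\sum_{I,A}\mathbb P(\mathcal G_{\sigma,I,A})\ge(2\ell\alpha)^{-n}\,\mathbb P(\mathcal G_\sigma).\tag{3.9}$$
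Let $t+\eta/2$ be the midpoint of $I$, and translate $W$ to $W'=W+\Delta$, where
$$\Delta_{xy}=\frac{\sigma_x\sigma_y}{\sqrt N}\Big(\frac{\vartheta n}N-t\mathbf 1_A(x)-t\mathbf 1_A(y)\Big),\qquad x\ne y.$$
We have $\sum_{x<y}\Delta_{xy}^2\le Cn$. On $\mathcal G_{\sigma,I,A}$,
$$\sum_{x<y}W_{xy}\Delta_{xy}=\frac{\vartheta n}NF(\sigma)-\frac t{\sqrt N}\sum_{x\in A}s_x^W(\sigma)\le Cn.$$
Comparing Gaussian densities gives
$$\mathbb P(\mathcal G_{\sigma,I,A}+\Delta)\ge e^{-Cn}\,\mathbb P(\mathcal G_{\sigma,I,A}).\tag{3.10}$$

We next bound the number of translated events that can contain a given $W'$. Primes refer to $W'$. We have $\bar s_x'(\sigma)=\bar s_x(\sigma)-t\mathbf 1_A(x)+O(\alpha)$. For small $\alpha$, this lies in $[3\eta/8,5\eta/8]$ on $A$, and exceeds $7\eta/8$ at all other nonexceptional sites. So $\sigma$ and $W'$ determine $A$ up to $\delta N$ sites.

If $q=\langle\sigma,\tau\rangle/N$, then, up to a constant independent of $\tau$,
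$$F'(\tau)-F(\tau)=\vartheta nq^2/2-tq\sum_{x\in A}\sigma_x\tau_x.$$
Therefore $F'(\tau)-F'(\sigma)\le\delta N-\vartheta n(1-q^2)/2+2tn$, which is negative when $|q|<1-\rho$. Fixing a maximizer $\sigma^*$ of $F'$, we see that every candidate $\sigma$ is within distance $\rho N/2$ of $\sigma^*$ or of $-\sigma^*$.

Take two candidates $\sigma,\tilde\sigma$ near the same one of these points, and let $D$ be the set where they differ. For $x\in D$,
$$\bar s_x'(\sigma)+\bar s'_x(\tilde\sigma)=2\sigma_x(W'_{DD}\sigma_D)_x/\sqrt N.$$
If $|D|\ge4\delta N$, the left side is at least $3\eta/4$ on half of $D$. This forces $\|W'_{DD}\|>\eta\sqrt N/4$. But $|D|\le\rho N$, so (U1) gives $\|W'_{DD}\|\le\eta\sqrt N/8+C\sqrt{\alpha N}$, a contradiction for small $\alpha$. Thus $|D|<4\delta N$.

It follows that each $W'$ lies in at most $2\ell(e/(4\delta))^{8\delta N}$ translated events. With (3.9) and (3.10),
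$$\sum_\sigma\mathbb P(\mathcal G_\sigma)\le(2\ell\alpha e^C)^n\cdot2\ell\big(e/(4\delta)\big)^{8\delta N}.$$
This tends to zero if we choose first $\alpha$ and then $\delta$ small enough.

**Step 2: all entry laws.** Choose a smooth $\phi$ with $\mathbf 1_{(-\infty,\eta]}\le\phi\le\mathbf 1_{(-\infty,2\eta]}$, and set
$$F_0=\max_{\Omega_0}F,\qquad F_1=\max_\Omega\Big(F-\sum_x\phi(\bar s_x)\Big).$$
For Gaussian entries, Step 1 gives $F_1\le\max F-\delta N$ w.h.p. By sign symmetry, a randomly chosen maximizer of $F$ is uniform on $\Omega$, so it is within distance $N^{0.6}$ of $\Omega_0$ w.h.p. By (U1), $F_0=\max F-o(N)$. Hence $F_1\le F_0-\delta N/2$ w.h.p.

We transfer this by Lindeberg's method, as in [15]. The functions being maximized have derivatives $O(N^{-i/2})$ of order $i=1,2,3$ in each entry. By the Efron–Stein inequality, $F_0$ and $F_1$ have variance $O(N)$ under each law. Replacing a maximum by $b^{-1}\log\sum\exp(b\,\cdot)$ changes it by at most $N/b$, and gives third derivatives $O_b(N^{-3/2})$. Exchanging the entries one at a time thus changes its mean by $O_b(\sqrt N)$. Since $b$ is arbitrary, $F_1\le F_0-\delta N/4$ w.h.p. in every model. On this event,
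$$F(\sigma)\ge F_0-\delta N/8\quad\Longrightarrow\quad\#\{x:\bar s_x(\sigma)\le2\eta\}\ge\delta N/8.\tag{3.11}$$

**Step 3: the mean.** By (3.1), $H(\sigma)\le\min H+\delta N^{3/2}/16$ implies the hypothesis of (3.11). Apply (3.11) for all $\nu$ in a finite $\eta$-net of $[-3K,3K]$, with the smallest of the resulting values of $\delta$. If $\mu|M|\le3K\sqrt N$, choose $\nu$ nearest to $\mu M/\sqrt N$. By (3.1), at least $\delta N/8$ sites have $s_x\le4\eta\sqrt N$. If $\mu|M|>3K\sqrt N$, then (3.4) gives $N/4$ sites with $s_x<0$. Renaming the constants completes the proof. ∎

### 3.6 Proofs of the annealing theorems

*Proof of Theorem 2.1.* Take $\gamma,\mathcal K,\mathcal B,\rho$ and $R=c_1R_N$ from Proposition 3.6, with $\rho$ arbitrary if $\mu>0$. Fix $\eta<\kappa/2$ with $C_\rho\eta\le c_1/4$, and let $\mathcal S$ be the set of $\eta$-soft configurations. Then $\mathcal S\cap\mathcal B=\emptyset$, and (A1) and (A2) hold. Theorem 2.3 with target $\gamma$, followed by the free path to $\mathcal K$, gives (A3). By Proposition 3.7, $\mathcal N\subset\mathcal S$ for a small $c\le\eta$. None of these events involves ε. Parts (a) and (b) now follow from Proposition 2.4 and Lemma 2.5.

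Every configuration is $3K$-soft, so it reaches $\mathcal K$ at cost $O(R_N)$, and reaches $\gamma$ itself if $\mu>0$. If $\mu=0$, a last step to $\gamma$ costs at most $KN\sqrt{3N^{1/4}}=o(R_N)$, by the Cauchy–Schwarz inequality. Lemma 2.5 gives (2.1) for $\Gamma\ge CR_N$.

If $\Gamma\le R/4$, Proposition 2.4(ii) applies. The chains started at a late time from $\gamma$ and from $-\gamma$ remain in the disjoint sets $\mathcal B$ and $-\mathcal B$, each with probability at least $3/4$. So (2.1) fails. ∎

*Proof of Theorem 2.2.* Here $\mu<0$. By (U1), flipping $n\le N/2$ spins of $\mathbf 1$ raises $H$ by at least $2n(|\mu|N/2-N^{0.6}-K\sqrt N)$. Hence the set of ground states is $\mathcal K=\{\pm\mathbf 1\}$.

Take $\vartheta$ and $\ell$ as at the start of Section 3.2, and let $\mathcal B$ be the set of configurations within distance $\vartheta N$ of $\mathcal K$. In $\mathcal B$, all fields have the majority sign and size at least $|\mu|N/4$. So (A1) and (A2) hold with $R=\vartheta|\mu|N^2/4$.

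If $|M|<\ell\sqrt N$, then (3.1) and (3.2) show that most stabilities are $O(\sqrt N)$, and a step of cost $O(N)$ achieves $|M|\ge\ell\sqrt N$. From there, (3.2) gives a free step into $\mathcal B$. Thus (A3) holds for $\Omega\setminus\mathcal B$, and $\pi_{\infty,\varepsilon}(\mathcal B)=1$.

Apply Proposition 2.4 once more, with $(\mathcal K,\mathcal K,\mathcal B\setminus\mathcal K)$ in place of $(\mathcal K,\mathcal B,\mathcal S)$ and with $R=1$. This gives $\pi_{\infty,\varepsilon}(\mathcal K)=1$, and uniformity follows from spin-flip symmetry. Every step costs at most $\sum_{x,y}|J_{xy}|$, so Lemma 2.5 gives (2.1). ∎

## 4 Discussion

Theorem 2.3 shows how little of the energy landscape the ε-SCA retains at zero temperature. For single-spin dynamics, a gapped configuration is surrounded by an energy barrier of order $N^{3/2}$ [11]. For the ε-SCA, any two configurations are joined w.h.p. at cost $o(N^{3/2})$. Indeed, when $\mu=0$ the last $\rho N$ spins can be corrected at cost at most $K\sqrt\rho\,N^{3/2}$, and $\rho$ is arbitrary. The same paths that remove the barriers also lead out of the ground states.

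Decreasing ε does not help, since a fixed ε affects only the prefactor in (2.2). Marden and Shamma [16] proved that the limit is supported on the ground states if ε decays at a sufficiently large exponential rate in $\beta$. Theorem 2.1(a) shows that subexponential decay is not enough, even on typical instances and even for approximate optimization. The finite-horizon schedules of Cot and Catoni [17], applied to other parallel methods in [4], do not remove the obstruction either. They concentrate on configurations whose stationary mass is not exponentially small in $\beta$, and Proposition 2.4(i) excludes $\mathcal N$ from those.

These results do not contradict the simulations in [1], which use $N=100$, a short run, and the lowest energy visited. Our theorems concern the law of the current state as time tends to infinity, for large $N$. The free paths we construct can have very small probability, and we make no claim about polynomial running times. Theorem 2.2 is consistent with the success rate of 100% reported in [1] for $p=0.8$. The case $\varepsilon=1$ and the traveling salesman problem are not covered.

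## 5 Conclusion

For the spin glass and max-cut families of [1], the convergence of ε-SCA annealing is decided by the mean coupling and does not depend on the value of $\varepsilon\in(0,1)$. With positive mean, slow cooling converges to the ground states. With zero or negative mean, no schedule does, and slow cooling converges to gapped configurations whose excess energy is at least $cN^{3/2}$.

It remains to determine the limiting energy density and the leading constant of the critical cooling rate. It would also be useful to know how large $\beta$ must be, as a function of $N$ and ε, before the preference for gapped configurations appears.

## References

[1] B. H. Fukushima-Kimura, Y. Kamijima, K. Kawamura and A. Sakai. Stochastic optimization: Glauber dynamics versus stochastic cellular automata. arXiv:2211.06809.

[2] B. Hajek. Cooling schedules for optimal annealing. *Math. Oper. Res.* 13 (1988).

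[3] B. H. Fukushima-Kimura, S. Handa, K. Kamakura, Y. Kamijima, K. Kawamura and A. Sakai. Mixing time and simulated annealing for the stochastic cellular automata. arXiv:2007.11287.

[4] B. H. Fukushima-Kimura and A. Sakai. Ground-state search MCMC methods incorporating parallel trials. arXiv:2612.44543.

[5] A. Trouvé. Problèmes de convergence et d'ergodicité pour les algorithmes de recuit parallélisés. *C. R. Acad. Sci. Paris Sér. I* 307 (1988).

[6] P. A. Ferrari, A. Frigessi and R. H. Schonmann. Convergence of some partially parallel Gibbs samplers with annealing. *Ann. Appl. Probab.* 3 (1993), 137–153.

[7] C. Alós-Ferrer and N. Netzer. The logit-response dynamics. *Games Econom. Behav.* 68 (2010).

[8] D. Minzer, A. Sah and M. Sawhney. On perfectly friendly bisections of random graphs. *Ann. Probab.* 52 (2024), 2281–2341.

[9] Y. Dandi, D. Gamarnik and L. Zdeborová. Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality. arXiv:2305.03591.

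[10] B. Huang and M. Sellke. Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427.

[11] M. Sellke. Exponentially slow mixing of the low temperature SK model. arXiv:2511.22621.

[12] G. Ellison. Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. *Rev. Econom. Stud.* 67 (2000).

[13] P. Brémaud. *Markov Chains: Gibbs Fields, Monte Carlo Simulation, and Queues.* Springer, 1999.

[14] K. Marton. A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.* 6 (1996).

[15] S. Chatterjee. A simple invariance theorem. arXiv:math/0508213.

[16] J. R. Marden and J. S. Shamma. Revisiting log-linear learning: asynchrony, completeness and payoff-based implementation. *Games Econom. Behav.* 75 (2012).

[17] C. Cot and O. Catoni. Piecewise constant triangular cooling schedules for generalized simulated annealing algorithms. *Ann. Appl. Probab.* 8 (1998).
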